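# Determining Winners with Absent Votes Is Hard Even with Near-Maximal Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Marian and Xia proved that, with ballots of any constant length $\ell\ge2$, it is NP-complete to decide whether absent votes can make a given candidate win under single transferable vote (STV). We strengthen this to an essentially optimal gap. Let $n$ be the number of known votes. For every $\ell\ge4$ and every small $\varepsilon>0$, it is NP-hard to tell whether $n^\varepsilon$ absent votes can elect the candidate, or a named rival wins however $(1-\varepsilon)n$ absent votes are cast. In comparison, $n+1$ absent votes can elect anyone.

For $\ell=3$ we obtain the gap $0.42n$ versus $(1-\varepsilon)n$, and $\varepsilon n$ versus $(1-\varepsilon)n$ assuming the Unique Games Conjecture. For $\ell=2$, a polynomial-time algorithm decides all these gap problems when $\varepsilon$ is small. Yet the least number of absent votes that a candidate needs is NP-hard to approximate within $n^{1-\varepsilon}$ for every $\ell\ge2$. For constant $\ell\ge2$, this number has an approximation scheme under Maximin and is NP-hard to approximate within some logarithmic factor under Copeland.

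## 1 Introduction

Ballots rarely arrive all at once. While some are outstanding, officials and the public want to know which candidates can still win. Han, Marian and Xia [8] call this the *winner with absent votes* (WAV) problem. They study it for ballots that rank a constant number $\ell$ of candidates, as in many ranked-choice elections, and prove it NP-complete for STV, Maximin and Copeland.

NP-completeness concerns the exact number of votes that a candidate needs. In practice a much cruder answer would be useful.

**Example 1.** A city uses STV with four ranks per ballot. Its officials would accept a test that fails in borderline cases, provided that it separates two extremes. In the first, a vanishing fraction of additional ballots can elect a challenger. In the second, the leader is safe even if 49% of all ballots are still uncounted.

This leads to our question: **With short ballots, how well can we estimate the number of absent votes that a candidate needs?**

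### 1.1 Our Contribution

Let $n$ be the number of known votes, $m$ the number of candidates, and $t^*$ the least number of absent votes that can elect a target $c$. The problem $[a,b]$-WAV asks us to distinguish the case $t^*\le a$ from the case in which a named rival wins against any $b$ or fewer absent votes. Table 1 lists our results. Exact WAV is NP-complete in every row [8].

| Rule | Length | Result |
|---|---|---|
| STV | $\ell\ge4$ | $[n^\varepsilon,(1-\varepsilon)n]$-WAV is NP-hard (Theorem 1) |
| STV | $\ell\ge3$ | $[(\sqrt2-1+\varepsilon)n,(1-\varepsilon)n]$-WAV is NP-hard; so is $[\varepsilon n,(1-\varepsilon)n]$-WAV under the Unique Games Conjecture (Theorem 2) |
| STV | $\ell\ge2$ | $[n^\varepsilon,\delta n]$-WAV is NP-hard for an absolute $\delta>0$ (Theorem 3) |
| STV | $\ell=2$ | At most $\frac23(n+t^*+2)$ votes that elect $c$ can be found in polynomial time (Theorem 4) |
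| Maximin | $\ell\ge2$ | $t^*$ has a polynomial-time approximation scheme (Theorem 5) |
| Copeland | $\ell\ge2$ | $t^*$ is NP-hard to approximate within $\kappa\log m$ for some $\kappa>0$ (Theorem 6) |

*Table 1: Results for constant $\ell$ and $0<\varepsilon<1/4$. Each holds whether ballots rank exactly $\ell$ or at most $\ell$ candidates.*

Theorem 1 is the main result. Unless P = NP, the test in Example 1 cannot run in polynomial time. Both ends of the gap are essentially optimal (Section 4), and Theorem 4 shows that the theorem fails for $\ell=2$ unless P = NP. Theorem 3 strengthens the STV hardness results of [8] at every ballot length that they cover.

## 2 Related Works

WAV is a form of coalitional manipulation. Bartholdi and Orlin [1] proved that manipulating STV with full rankings is NP-hard. Their device of paired candidates, one of which is eliminated, is used in [8] and in our Theorems 2 and 3. Conitzer, Rognlie and Xia [2] showed that the choice of how to break STV ties already encodes an NP-hard problem. Narodytska and Walsh [14] studied manipulation with truncated votes of unbounded length. Deshpande, Garg and Jacobson [3] apply ballot-addition algorithms to real elections.

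The closest inapproximability result is due to Hillebrand, Manurangsi, Suppakitpaisarn and Vajanopath [10]. They show, from bounded-occurrence 3SAT, that the STV margin of victory and bribery cost are NP-hard to approximate within $n^{1-\varepsilon}$. Their model has full rankings, and votes are changed rather than added. We obtain that factor for added votes with two ranks. With four ranks we also rule out additive error $(1-\varepsilon)n$, which a multiplicative bound does not do.

Zuckerman, Procaccia and Rosenschein [18] studied the minimum size of a manipulating coalition and gave a 2-approximation for Maximin with full rankings. In that model the problem is NP-hard for two manipulators [17], so an approximation scheme would imply P = NP. We do not treat scoring rules, because Hemaspaandra and Schnoor [9] give a polynomial-time manipulation algorithm whenever the number of distinct scores is bounded.

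Theorem 1 starts from the hypergraphs of Dinur, Guruswami, Khot and Regev [4]. These use the biased long code of Dinur and Safra [6], from whom we also take the idea of pairing disjoint sets.

## 3 Preliminaries

Let $M$ be a set of $m$ candidates. A vote is an ordered list of distinct candidates, and unlisted candidates are tied at the bottom. Lists have exactly $\ell$ entries in the *top-$\ell$ setting*, and between $1$ and $\ell$ entries in the *up-to-$\ell$ setting*. "Ballot length $\ell$" refers to either setting, and $\ell$ is always a constant. The profile $P$ of $n\ge1$ known votes is listed vote by vote. A profile of absent votes is denoted by $P'$.

### 3.1 Voting Rules

Under *STV*, each vote is *held* by its highest-ranked remaining candidate, if it has one. A candidate's score is the number of votes it holds. Each round eliminates a candidate of least score, until one is left. The score of a remaining candidate never decreases.

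The *margin* of $x$ over $y$ is the number of votes preferring $x$ to $y$ minus the number preferring $y$ to $x$. The *Maximin* score of $x$ is its least margin over another candidate. For $\alpha\in[0,1]$, its *Copeland$^\alpha$* score counts $1$ for each positive margin and $\alpha$ for each zero margin. Both rules elect a candidate of greatest score.

Ties are broken by a priority order in the input. Our STV hardness proofs work for every such order.

### 3.2 Computational Problems

**Definition 1 (WAV [8]).** Given $M$, $P$, a target $c$ and an integer $t$, decide whether $c$ wins $P\cup P'$ for some $P'$ with $t$ votes. We write $t^*$ for the least such $t$.

**Definition 2 ($[a,b]$-WAV).** Let $a,b$ be functions of $n$. Given $M$, $P$ and distinct candidates $c,w$, where $a(n)\le b(n)$, distinguish the following cases.

- **YES:** $t^*\le a(n)$.
- **NO:** $w$ wins $P\cup P'$ for every $P'$ with at most $b(n)$ votes.

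## 4 Very Few and Very Many Absent Votes

**Proposition 1.** Under all three rules, $t^*\le n+1$, and whether $t^*\le a$ can be decided in time $m^{O(\ell a)}\operatorname{poly}(n,m)$. Under STV and Maximin, a WAV instance is a YES instance exactly when $t\ge t^*$.

*Proof.* With $n+1$ absent votes that rank it first, $c$ has a strict majority of first places and wins. The running time comes from enumerating profiles, as in [8, Proposition 1].

Now add a vote with $c$ first to an election that $c$ wins. Under STV the elimination order is unchanged. Under Maximin the score of $c$ rises by one, and no score rises by more. So $c$ still wins. ∎

Thus, for STV, hardness of $[a,b]$-WAV gives hardness of WAV for any prescribed number of absent votes between $a$ and $b$. The proposition also limits the possible gap. If $b\ge n+1$, there are no NO instances. If $a=n^{o(1)}$, then NP-hardness would give subexponential-time algorithms for all of NP.

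## 5 Single Transferable Vote

**Theorem 1.** For every $\ell\ge4$ and $0<\varepsilon<1/4$, $[n^\varepsilon,(1-\varepsilon)n]$-WAV is NP-hard for STV with ballot length $\ell$.

Our reductions share two conventions. A *batch* consists of $\Lambda$ identical votes, where $\Lambda$ is a parameter of the reduction.

We also write some votes with fewer than $\ell$ entries. In the top-$\ell$ setting, each distinct short known vote is completed with its own new *dummy* candidates, shared by all copies of that vote. The absent votes that we construct have the form $[x]$ and are completed with the dummies of the known vote $[c]$. In the YES direction, only dummies have score zero, so they are eliminated first and no vote moves. In the NO direction, absent votes may keep dummies alive. Since dummies come last in known votes, this does not affect which known votes the other candidates hold.

### 5.1 From Hypergraphs to Elections

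The idea is to put the rival $w$ on almost every ballot while giving it few first places. To defeat $w$, the absent voters must eliminate it early. This requires raising every other remaining candidate to the score of $w$, which is cheap only if many candidates have been eliminated and have passed on their votes. A small number of votes forces the eliminated candidates to form a nearly independent set.

**Definition 3.** A *paired hypergraph* $(V,E,Q)$ consists of a hypergraph $(V,E)$ with nonempty edges and a symmetric nonnegative rational $V\times V$ matrix $Q$ with row sums $1$. A set of vertices is *independent* if it contains no edge. An independent set $I$ is *removable* if $Q(u,v)=0$ for all $u,v\in I$, including $u=v$. Given $\lambda\le1$ and a removable set $I$, define

$$d(v)=\max\Big\{0,\ \lambda-\sum_{u\in I}Q(u,v)\Big\}\quad(v\notin I),\qquad d(I)=\frac1{|V|}\sum_{v\notin I}d(v).$$

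**Lemma 1.** Fix $\ell\ge3$, $\varepsilon\in(0,1)$, and rationals $\lambda\in[\frac12,1]$ and $\eta\in(0,\frac1{20}]$. Let $(V,E,Q)$ be a paired hypergraph whose edges have at most $\ell-1$ vertices. In time polynomial in its size and in the common denominator of $Q$, we can build an STV election with ballot length $\ell$, $n\ge\eta^{-2}$ known votes and candidates $c,w$ such that:

(a) $t^*\le d(I)\,n+n^\varepsilon$ for every removable set $I$;

(b) if every independent set has at most $\eta|V|$ vertices, then $w$ wins $P\cup P'$ whenever $|P'|\le(\lambda-9\eta)n$.

*Proof.* Put $\Delta=|E|+1$. Let $K$ be the least integer $K\ge\Delta/\eta$ for which $\lambda K$ and all $KQ(u,v)$ are integers. In particular, $K\ge20\Delta$.

Replace the paired hypergraph by enough disjoint copies that its number of vertices $N$ satisfies $N\ge3K/\eta^2$. This preserves the hypothesis of (b). The copies of a removable set form a removable set with the same value of $d$. Each vertex lies in at most $\Delta$ edges. Write $V=\{1,\dots,N\}$ and set $\Lambda=(2N^2)^{\lceil1/\varepsilon\rceil}$.

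**Candidates.** The candidates are $V\cup\{c,w\}$, together with any dummies.

**Known votes.**

- $P_1$: for every ordered pair $(u,v)$, there are $KQ(u,v)$ batches of $[u\succ v\succ w]$. For $u=v$ this means $[u\succ w]$.
- $P_2$: for every edge, with its vertices written in decreasing order $v_1>\dots>v_j$, there is one batch of $[v_1\succ\dots\succ v_j\succ w]$.
- $P_3$: for every $v$, there are enough batches of $[v]$ that $v$ is first in exactly $K+\Delta$ batches overall.
- $P_4$: there are $(1+\lambda)K$ batches of $[w]$ and $4K$ batches of $[c]$.

Let $B=\Lambda KN$ be the size of $P_1$. Since $n=\Lambda(N(K+\Delta)+(5+\lambda)K)$ and $N\ge6/\eta$, we have

$$B\le n\le(1+2\eta)B,\qquad B\ge(1-2\eta)n,\qquad 4\Lambda K\le\eta n. \tag{1}$$

A vertex appears in at most $2K$ batches of $P_1$, and in at most $2K+2\Delta$ batches overall. Every candidate other than $w$, dummies included, therefore appears in at most $4\Lambda K$ known votes.

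**Suppose $I$ is removable.** For each $v\in I$, add $v$ absent votes $[v]$. For each $v\notin I$, add $N+1+\Lambda Kd(v)$ absent votes $[v]$. The total is at most
$$N(N+1)+d(I)B\le n^\varepsilon+d(I)n.$$

**Step 1: after the dummies, the members of $I$ are eliminated in increasing order.** Suppose that the vertices eliminated so far form an initial segment of $I$. Consider a vote whose first choice $u$ has been eliminated.

- If the vote is in $P_1$, its second choice is a vertex outside $I$, because $I$ is removable. That vertex holds it.
- If the vote is in $P_2$, then $u$ is the largest vertex of its edge. All members of $I$ in the edge are thus eliminated. The edge is not contained in $I$, so a vertex outside $I$ holds the vote.
- Any other such vote is exhausted.

Hence neither $w$ nor any remaining member of $I$ has received a transfer. A remaining $v\in I$ has score exactly $\Lambda(K+\Delta)+v$. Every vertex outside $I$ has score greater than $\Lambda(K+\Delta)+N$. So do $w$ and $c$, because $\lambda K\ge\Delta+1$ and $\Lambda>N$. The least remaining member of $I$ is therefore eliminated next.

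**Step 2: $w$ is eliminated, and $c$ wins.** Once $I$ is gone, $w$ still has score $(1+\lambda)\Lambda K$, and $c$ has more. Each $v\notin I$ has score at least

$$\Lambda(K+\Delta)+\Lambda K\Big(\sum_{u\in I}Q(u,v)+d(v)\Big)>(1+\lambda)\Lambda K.$$

So $w$ is eliminated. No vertex ever holds more than $\Lambda(2K+2\Delta)+N+1+\Lambda K<4\Lambda K$ votes. Thus $c$ wins, which proves (a).

**Suppose every independent set has at most $\eta N$ vertices.** Let $t=|P'|\le(\lambda-9\eta)n$, and assume that $w$ is eliminated in some round with score $\sigma$. Let $S$ be the set of vertices remaining in that round, and let $D=V\setminus S$. Every remaining candidate has score at least $\sigma$, so

$$|S|\,\sigma\le n+t\le2n. \tag{2}$$

**Case 1: $|D|\le2\eta N$.** Since $\sigma\ge(1+\lambda)\Lambda K$, inequalities (1) and (2) give

$$n+t\ge(1-2\eta)(1+\lambda)B\ge(1-4\eta)(1+\lambda)n\ge(1+\lambda-8\eta)n.$$

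This contradicts the bound on $t$.

**Case 2: $|D|>2\eta N$.** Deleting one vertex from each edge inside $D$ leaves an independent set. So $D$ contains more than $\eta N$ edges. Their batches are all held by $w$, and hence $\sigma\ge\Lambda\eta N$. By (1) and (2),

$$|S|\le\frac{2n}{\Lambda\eta N}\le\frac{3K}{\eta}\le\eta N.$$

Now $w$ holds every vote of $P_1$ that names no vertex of $S$. Therefore
$$\sigma\ge\Lambda K(N-2|S|)\ge(1-2\eta)B\ge(1-4\eta)n.$$
Some other remaining candidate has score at least $\sigma$, and at most $4\Lambda K\le\eta n$ of its votes are known votes. Thus $t\ge(1-5\eta)n$, again a contradiction.

So $w$ is never eliminated, which proves (b). ∎

### 5.2 Four or More Ranks

For Theorem 1 we need a removable set with $d(I)=0$. We use the following result, which is the case $k=3$ of the construction in [4, Section 4], with Lemmas 4.2 and 4.3 there.

**Fact 1 ([4]).** Fix a small rational $\eta>0$ and put $p=(1-\eta)/(2-\eta)$. Consider weighted hypergraphs of the following form, with edges of at most three vertices. There are disjoint sets of variables $X_1,\dots,X_J$ and label sets $R_1,\dots,R_J$, where $J$ and all $|R_i|$ are constants depending on $\eta$. For each $x\in X_i$ and $F\subseteq R_i$ there is a vertex $(x,F)$ of weight

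$$\mu(x,F)=\frac{p^{|F|}(1-p)^{|R_i|-|F|}}{J|X_i|}.$$

It is NP-hard to distinguish the following cases.

- **YES:** each $x\in X_i$ can be given a label $\phi(x)\in R_i$ so that $\{(x,F):\phi(x)\in F\}$ is independent.
- **NO:** every independent set has weight less than $\eta$.

*Proof of Theorem 1.* Take a small rational $\eta\le\varepsilon/10$ and put $\lambda=p/(1-p)=1-\eta$. The weights in Fact 1 sum to $1$ and have a common denominator $N_0$ of polynomial size. Replace each vertex $(x,F)$ by $N_0\mu(x,F)$ copies. Replace each edge by all sets formed by choosing one copy of each of its vertices. This gives a hypergraph $(V,E)$ with $N_0$ vertices.

Let $Q$ be the transition matrix of the following random step. From a copy of $(x,F)$ with $x\in X_i$, form $F'$ by including each label of $R_i\setminus F$ independently with probability $\lambda$. Then move to a uniformly random copy of $(x,F')$. If $u$ and $v$ are copies of $(x,F)$ and $(x,F')$ with $F\cap F'=\emptyset$, then

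$$Q(u,v)=\frac{\lambda^{|F'|}\,\eta^{|R_i|-|F|-|F'|}}{N_0\,\mu(x,F')}=\frac{J|X_i|\,\eta^{|R_i|-|F|-|F'|}}{N_0(1-p)^{|R_i|}}.$$

All other entries are zero. So $Q$ is symmetric and has a common denominator of polynomial size. Apply Lemma 1 to $(V,E,Q)$.

**Suppose the hypergraph is a YES instance.** Let $I$ consist of all copies of the vertices $(x,F)$ with $\phi(x)\in F$. It is independent. It is also removable, because two sets containing $\phi(x)$ are not disjoint. If $v\notin I$ is a copy of $(x,F)$, then $\phi(x)\notin F$, and

$$\sum_{u\in I}Q(u,v)=\sum_{u\in I}Q(v,u)=\Pr[\phi(x)\in F']=\lambda.$$

Thus $d(I)=0$, and Lemma 1(a) gives $t^*\le n^\varepsilon$.

**Suppose the hypergraph is a NO instance.** The original vertices represented in an independent set of copies are themselves independent. So every independent subset of $V$ has fewer than $\eta N_0$ members. By Lemma 1(b), $w$ wins whenever $|P'|\le(1-10\eta)n$, and in particular whenever $|P'|\le(1-\varepsilon)n$. ∎

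### 5.3 Three Ranks

**Theorem 2.** Let $\ell\ge3$ and $0<\varepsilon<1/4$. For STV with ballot length $\ell$, $[(\sqrt2-1+\varepsilon)n,(1-\varepsilon)n]$-WAV is NP-hard. If the Unique Games Conjecture holds, then $[\varepsilon n,(1-\varepsilon)n]$-WAV is NP-hard.

A proof of the conjecture has been announced [15]. We have not verified it, so we keep it as a hypothesis. No other result here depends on it.

**Fact 2.** For $p=1-1/\sqrt2$ and every small $\eta>0$, it is NP-hard to distinguish graphs with an independent set of size at least $(p-\eta)|V|$ from graphs whose independent sets all have size at most $\eta|V|$ [5, 11, 12]. Under the Unique Games Conjecture, the same holds for $p=1/2$ [13].

*Proof of Theorem 2.* Take a small rational $\eta\le\varepsilon/9$ and a graph $(V,E)$ from Fact 2. Compute a maximal matching. The unmatched vertices are independent. If there are more than $\eta|V|$ of them, the graph is not a NO instance, and we output a fixed election that $c$ already wins.

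Otherwise, set $Q(u,v)=Q(v,u)=1$ for each matched pair and $Q(v,v)=1$ for each unmatched vertex. All other entries are zero. Apply Lemma 1 with $\lambda=1$ and exponent $1/2$.

**Suppose the graph is a YES instance.** The matched vertices of its large independent set form a removable set $I$ with $|I|\ge(p-2\eta)|V|$. Their $|I|$ partners have $d(v)=0$, so
$$d(I)\le1-2|I|/|V|\le1-2p+4\eta.$$
Since $\sqrt n\le\eta n$, we get $t^*\le(1-2p+\varepsilon)n$. The two values of $p$ give $1-2p=\sqrt2-1$ and $1-2p=0$.

**Suppose the graph is a NO instance.** By Lemma 1(b), $w$ wins whenever $|P'|\le(1-9\eta)n$, and $9\eta\le\varepsilon$. ∎

### 5.4 Two Ranks

With two ranks, the NO case can still tolerate a constant fraction of absent votes.

**Theorem 3.** There is an absolute constant $\delta>0$ such that, for every $\ell\ge2$ and $0<\varepsilon<1/4$, $[n^\varepsilon,\delta n]$-WAV is NP-hard for STV with ballot length $\ell$.

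*Proof.* Consider 3CNF formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some constant $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment falsifies at least a $\gamma$ fraction of the clauses [7].

Let the formula have $q$ variables and $k=5q/3$ clauses. We may assume $k\ge64$. Put $\delta=\gamma/47$. Choose a polynomially bounded $\Lambda\ge q^{1/\varepsilon}$, large enough that $n^\varepsilon\le\delta n$ below.

**Candidates.** The candidates are the $2q$ literals, the $k$ clauses, $c$, $w$ and any dummies.

**Known votes.**

- Each literal $z$ is first in 20 batches. There are two batches of $[z\succ C]$ for each clause $C$ containing $z$. The others, at least 10, are batches of $[z\succ\bar z]$.
- For each clause $C$, there are 21 batches of $[C\succ w]$.
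- There are 22 batches of $[w]$ and 42 batches of $[c]$.

Thus $n=\Lambda(45k+64)\le46\Lambda k$. A clause appears in 27 batches, a literal in at most 40, and any candidate other than $w$ in at most 42.

**Suppose the formula is satisfiable.** Fix a satisfying assignment, and add one vote $[z]$ for each false literal $z$. This uses $q\le n^\varepsilon$ votes. The true literals have score $20\Lambda$ and transfer nothing to one another. All other non-dummy candidates have larger scores, so the true literals are eliminated next after the dummies.

False literals then have score at least $30\Lambda$, clauses have at least $23\Lambda$, and $w$ has $22\Lambda$. So $w$ is eliminated. No remaining rival ever exceeds $40\Lambda+1$, and $c$ wins.

**Suppose every assignment falsifies at least $\gamma k$ clauses.** Let $t=|P'|\le\delta n<\gamma\Lambda k$. Assume that $w$ is eliminated with score $\sigma$, after $j$ clauses have been eliminated. Then $\sigma\ge(22+21j)\Lambda$.

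**Step 1: $\sigma<30\Lambda$.** Some other candidate has score at least $\sigma$, so $t\ge(21j-20)\Lambda$. Since $t<\Lambda k$, this gives $j\le k/2$. If $\sigma\ge30\Lambda$, each of the at least $k/2$ remaining clauses holds at least $3\Lambda$ absent votes. That contradicts $t<\Lambda k$.

**Step 2: too many clauses need absent votes.** Step 1 implies $j=0$. It also implies that no two opposite literals were both eliminated before $w$. Otherwise the second would have had score at least $30\Lambda$ when eliminated, and so would $w$.

Hence some assignment makes every eliminated literal true. A clause falsified by this assignment has no eliminated literal, so it holds exactly $21\Lambda$ known votes. It must therefore hold at least $\Lambda$ absent votes. This gives $t\ge\gamma\Lambda k$, a contradiction. ∎

Applying Theorems 3 and 1 with $\varepsilon/2$ gives the following.

**Corollary 1.** Let $0<\varepsilon<1/4$. Under STV, it is NP-hard to approximate $t^*$ within a factor $n^{1-\varepsilon}$ for every $\ell\ge2$, and within additive error $(1-\varepsilon)n$ for every $\ell\ge4$.

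The next result shows that, for $\ell=2$, the constant $\delta$ cannot exceed $2/3$ unless P = NP.

**Theorem 4.** For STV with ballot length 2, we can find in polynomial time a profile of at most $\frac23(n+t^*+2)$ absent votes that makes $c$ win.

*Proof.* For $x\ne c$, count the known votes that rank $x$ and do not rank $c$ above $x$. Let $w$ maximize this count, and let $A$ be the maximum. While $c$ remains, no rival holds more than $A$ known votes. So $A+1$ absent votes with $c$ first make $c$ win.

Let $Y=M\setminus\{c,w\}$. Write $f(x)$ for the number of known votes with $x$ first, and $g(x,y)$ for the number of known votes $[x\succ y]$. For $y\in Y$, let $\tau(y)=1$ if $y$ is eliminated before $w$ in a tie, and $\tau(y)=0$ otherwise. Put

$$\pi_s(y)=\max\{0,\ s+\tau(y)-f(y)\}.$$

Call a set $S\subseteq Y$ *$s$-feasible* if $f(w)+\sum_{y\in Y\setminus S}g(y,w)\le s$. Its *cost* is $\sum_{y\in S}\pi_s(y)$.

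**Algorithm.** For each integer $s$ from $f(w)$ to $2n+1$, compute a cheapest $s$-feasible set $S_s$. This is a knapsack problem with polynomially bounded numbers. For each $T$ from the cost of $S_s$ to $n+1$, form a profile of $T$ votes. It contains $\pi_s(y)$ votes $[y\succ c]$ for each $y\in S_s$, and its other votes rank $c$ first. Among these profiles and the one of size $A+1$, return a smallest one that elects $c$.

**Step 1: bounds from an optimal profile.** Let $P^*$ elect $c$ with $t^*$ votes. Call a vote of $P\cup P^*$ *free* if it is not one of the $A$ known votes counted for $w$. There are $W=n+t^*-A$ free votes.

In the count of $P\cup P^*$, consider the round in which $w$ is eliminated. Let $s$ be its score, and let $S^*$ be the set of remaining members of $Y$. Then $S^*$ is $s$-feasible. In this round every non-free vote is held by $w$ or by its first choice. So $c$ holds at least $s$ free votes. Each $y\in S^*$ holds at least $\pi_s(y)$ votes besides its known first-place votes, and these too are free. Therefore

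$$\operatorname{cost}(S_s)\le\operatorname{cost}(S^*)\le W-s. \tag{3}$$

For $y\in Y$, put $\rho(y)=\sum_{x\in Y}g(x,y)$. The votes counted by $\rho(y)$ are free and do not name $c$. Moreover, $c$ has score at least $f(y)$ when $y$ is eliminated, and the only non-free votes naming $c$ are the votes $[w\succ c]$. Hence

$$s\le W-\rho(y),\qquad f(y)\le W-\rho(y)+g(w,c). \tag{4}$$

**Step 2: the profile for this $s$ and $T=2W+2$ elects $c$.** By (3), it gives $c$ at least $W+s+2$ first places. We show that no rival exceeds $W+s+1$ while $c$ remains.

As long as $c$, $w$ and all of $S_s$ remain, $w$ has score at most $s$, and each $y\in S_s$ has score at least $s+\tau(y)$. No member of $S_s$ can be eliminated in such a round. So $w$ has score at most $s$ whenever both $c$ and $w$ remain.

Now let $y\in Y$. If some absent vote ranks $y$ first, then $y$ has at most $s+1$ first places in total. By (4) and $g(w,y)\le f(w)\le s$, its score is at most
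$$(s+1)+\rho(y)+g(w,y)\le W+s+1.$$
Otherwise, by (4), its score is at most
$$f(y)+\rho(y)+g(w,y)\le W+g(w,c)+g(w,y)\le W+s.$$
So $c$ is never eliminated.

**Step 3: the size of the output.** The algorithm tries the profile of Step 2 unless $2W+2>n+1\ge A+1$. Its output therefore has size at most

$$\min\{A+1,\,2W+2\}\le\frac{2(A+1)+(2W+2)}3=\frac23(n+t^*+2).\qquad∎$$

**Corollary 2.** For STV, $[0.42n,0.99n]$-WAV is solvable in polynomial time for $\ell=2$ and is NP-hard for every $\ell\ge3$.

*Proof.* Hardness follows from the unconditional part of Theorem 2 with $\varepsilon=0.005$. For $\ell=2$ and $n\ge31$, Theorem 4 returns at most $\frac23(1.42n+2)\le0.99n$ votes on a YES instance. On a NO instance it must return more. For $n\le30$, use Proposition 1. ∎

## 6 Maximin

Unless P = NP, the hardness result of [8] for Maximin cannot be strengthened even to a constant-factor gap.

**Theorem 5.** Fix $\ell\ge2$ and $\varepsilon>0$. For Maximin with ballot length $\ell$, we can find in polynomial time a profile of at most $(1+\varepsilon)t^*$ absent votes that makes $c$ win.

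*Proof.* Put $k=\lceil66/\varepsilon\rceil$. If $m<2\ell k$, there are only constantly many possible votes, and we enumerate all multisets of at most $n+1$ of them. If $t^*<k$, enumeration also finds an optimal profile. So assume that $m\ge2\ell k$ and that an optimal profile $P^*$ has $t\ge k$ votes. Put $u=\lceil t/k\rceil$.

**Step 1: guess the frequently ranked candidates.** Let $H$ be the set of candidates ranked in more than $t/k$ votes of $P^*$. Then $|H|\le\ell k$. Replace every entry of $P^*$ outside $H$ by a blank. Given $H$, only constantly many vote patterns can result. Since $t\le n+1$, we can enumerate $H$ and the multiset of patterns in polynomial time.

Fill the blanks, vote by vote, by cycling through $\ell k$ candidates outside $H$. This gives a valid profile $P^\circ$ in which each candidate outside $H$ is ranked at most $u$ times.

Fix two candidates. Corresponding votes of $P^*$ and $P^\circ$ compare them in the same way, unless one of the two lies outside $H$ and is ranked in one of these votes. There are at most $4u$ such exceptions. Replacing $P^*$ by $P^\circ$ thus changes each margin, and each Maximin score, by at most $8u$. So $c$ trails every rival by at most $16u$ in $P\cup P^\circ$.

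**Step 2: repair the error.** Take two votes that rank $c$ first and share no other candidate, and add $16u+1$ copies of each. The score of $c$ rises by $2(16u+1)$, while any other score rises by at most $16u+1$. Now $c$ wins, using $t+32u+2\le(1+66/k)t$ absent votes.

The algorithm returns the smallest successful profile over all guesses. ∎

## 7 Copeland

**Theorem 6.** For every $\ell\ge2$ and $\alpha\in[0,1]$, there is a constant $\kappa>0$ such that approximating $t^*$ within a factor $\kappa\log m$ is NP-hard for Copeland$^\alpha$ with ballot length $\ell$.

*Proof.* Take a Set Cover instance with universe $X$, a family $\mathcal S$ of $q$ sets, and minimum cover size $k$. For some $\kappa'>0$, approximating $k$ within $\kappa'\log(|X|+q)$ is NP-hard [16]. By duplicating an element, we may assume that $|X|$ is even.

**Candidates.** The candidates are $X\cup\{c\}\cup\mathcal S\cup Z$, where $|Z|=|X|+\ell$. The target $c$ loses all ties.

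**Known votes.** By [8, Lemma 1], polynomially many top-$\ell$ votes can create a margin of 2 on any one ordered pair and zero margins on all other pairs. We combine such profiles to obtain the following margins.

- $X\cup\{c\}$ forms a regular tournament with margins $4q$.
- Each member of $X\cup\{c\}$ beats each member of $\mathcal S\cup Z$ by $4q$, except that $x$ beats $S$ by only 2 when $x\in S$.
- Each member of $Z$ beats each member of $\mathcal S$ by $4q$.
- All other pairs are tied.

Consider any $P'$ with at most $3q$ votes. Every margin of $4q$ stays positive, so $c$ has score $|X|/2+q+|Z|$. Members of $\mathcal S$ score at most $|X|+q-1$, and members of $Z$ at most $q+|Z|-1$. Both bounds are below the score of $c$. An element $x$ ties with $c$ unless its margin over some $S\ni x$ ceases to be positive.

**Suppose such a $P'$ elects $c$.** For every $x$, some set containing $x$ must be ranked in $P'$. So $k\le\ell|P'|$.

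**Suppose a cover of size $k$ is given.** For each set $S$ in the cover, add three votes that rank $S$ first, followed by members of $Z$. These $3k\le3q$ votes make every element lose to a set containing it. So $c$ wins.

Hence $k/\ell\le t^*\le3k$. Since $m=2|X|+q+\ell+1$, the theorem follows. ∎

## 8 Conclusion and Future Work

For STV with at least four ranks, no polynomial-time algorithm can improve on the trivial bound of $n+1$ absent votes by a constant fraction, even when $n^\varepsilon$ votes suffice, unless P = NP. With two ranks such an improvement is possible.

Three questions remain open. The first is whether Theorem 1 holds for $\ell=3$, where our near-maximal gap needs the Unique Games Conjecture and has $\varepsilon n$ in place of $n^\varepsilon$. The second is the best constant $\delta$ for $\ell=2$, which is positive and, unless P = NP, at most $2/3$. The third is the true approximability of Copeland, for which we have only a lower bound.

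## References

[1] J. Bartholdi and J. Orlin. Single transferable vote resists strategic voting. *Social Choice and Welfare* 8, 1991.

[2] V. Conitzer, M. Rognlie and L. Xia. Preference functions that score rankings and maximum likelihood estimation. *IJCAI*, 2009.

[3] S. Deshpande, N. Garg and S. H. Jacobson. Simpler than you think: The practical dynamics of ranked choice voting. arXiv:2602.14329, 2026.

[4] I. Dinur, V. Guruswami, S. Khot and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing* 34, 2005. Numbering follows arXiv:cs/0304026.

[5] I. Dinur, S. Khot, G. Kindler, D. Minzer and M. Safra. Towards a proof of the 2-to-1 games conjecture? *STOC*, 2018.

[6] I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Annals of Mathematics* 162, 2005.

[7] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM* 45, 1998.

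[8] Q. Han, A. Marian and L. Xia. Determining winners in elections with absent votes. *IJCAI*, 2024. Numbering follows arXiv:2310.07150.

[9] E. Hemaspaandra and H. Schnoor. Complexity dichotomies for unweighted scoring rules. arXiv:1604.05264, 2016.

[10] Q. Hillebrand, P. Manurangsi, V. Suppakitpaisarn and P. Vajanopath. Decisive margins in differentially private voting. arXiv:2608.18772, 2026.

[11] S. Khot, D. Minzer and M. Safra. On independent sets, 2-to-2 games and Grassmann graphs. *Theory of Computing* 21(10), 2025.

[12] S. Khot, D. Minzer and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics* 198, 2023.

[13] S. Khot and O. Regev. Vertex cover might be hard to approximate to within 2 − ε. *Journal of Computer and System Sciences* 74, 2008.

[14] N. Narodytska and T. Walsh. The computational impact of partial votes on strategic voting. *ECAI*, 2014.

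[15] OpenAI. Preprints on the Unique Games Conjecture (family 102), including *The Factor-Two Hardness Threshold for Vertex Cover*. github.com/openai/math, 2026.

[16] R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*, 1997.

[17] L. Xia, M. Zuckerman, A. Procaccia, V. Conitzer and J. Rosenschein. Complexity of unweighted coalitional manipulation under some common voting rules. *IJCAI*, 2009.

[18] M. Zuckerman, A. Procaccia and J. Rosenschein. Algorithms for the coalitional manipulation problem. *Artificial Intelligence* 173, 2009.
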